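# Universal martingale estimating functions for stock prices and trading volume in Barndorff-Nielsen and Shephard stochastic volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Barndorff-Nielsen and Shephard model in which the variance is a multiple of the trading volume, and returns and volume are recorded once a day. We ask which functions of these data are martingale differences for every driving subordinator, and we determine all of them under a mild growth condition. Each is the sum of an exponentially tilted odd function and a Gaussian Stein operator applied to a solution of a heat equation, in which the volume plays the part of time. These functions give a strongly consistent and asymptotically normal estimator of the mean reversion rate and the four price parameters. The law of the driving process may change from day to day, and the stationary ergodic volume may have long memory and infinite variance. In the latter case the moment estimator of the leverage can have a random limit. We also show that the model has no exactly Gaussian residuals when the subordinator is unknown.

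**KEYWORDS:** Martingale estimating functions, trading volume, exchangeable increments, Stein's equation, heavy tails, residual analysis

## 1 Introduction

In the models of Barndorff-Nielsen and Shephard [2], BNS models for short, the variance of a stock is an Ornstein-Uhlenbeck process driven by a subordinator, the background driving Lévy process (BDLP). Following Lindberg [16], Hubalek and Posedel [13] took the variance to be a multiple of the observed trading volume. Building on [12], they solved seven polynomial martingale estimating equations in closed form, and proved consistency and asymptotic normality when the volume has moments of all orders.

The assumptions on the BDLP are the fragile part of this approach. The exponential autocorrelation that they imply fits the volume data of [13] poorly, and tail indices between one and two have been reported for traded volume [9]. The model is also hard to check. The residuals of [13] rest on an Euler approximation, and have kurtosis about 3.3 even in simulations from the true model. It is therefore natural to ask: *which martingale estimating functions of returns and volume are valid for every BDLP?*

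Earlier work with an unspecified BDLP concerns mainly the Ornstein-Uhlenbeck process alone. Its mean reversion rate can be estimated from the smallest ratio of successive observations [5, 14], and heavy tails are treated in [10] for a continuous record. The characteristic function estimators of [19] cover the price process, for a parametric BDLP. All these papers keep one Lévy process for the whole sample. Questions like ours have been studied for other families of distributions, see Hoeffding [11] and Amari and Kawanabe [1], but we know of no such study for BNS models.

Two known facts produce estimating functions of the kind we seek. A normal variance-mean mixture becomes symmetric after an exponential tilt. This is put-call symmetry [6], and Belomestny and Panov [3] base an estimator on it. Also, the conditional mean of a Lévy bridge is linear in time. This is the harness property, see Mansuy and Yor [17].

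This paper makes three contributions. First, we turn the harness property into estimating functions of the observed data, and prove that the two facts account for all estimating functions that are free of the BDLP (Theorem 1). Secondly, we obtain an asymptotically normal estimator of the five parameters that do not belong to the BDLP (Theorem 2). It requires one moment instead of all moments. The driving process need only have exchangeable increments within each day, and no mixing condition is imposed. Thirdly, we prove that residuals with a known distribution do not exist, apart from a sign in one special case (Theorem 3).

Section 2 describes the model. Section 3 contains the classification. In Section 4 we study the estimator and compare it with that of [13], and Section 5 deals with residuals. The lemma on weighted averages behind the classification is proved in Appendix A.

## 2 The model

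### 2.1 The continuous time model

#### 2.1.1 The general setting

The logarithmic price $X$ and the volume $\tau$ satisfy

$$dX(t)=(\mu+\beta\tau(t-))\,dt+\sigma\sqrt{\tau(t-)}\,dW(t)+\rho\,dZ(t),\qquad d\tau(t)=-\lambda\tau(t-)\,dt+dZ(t),\tag{1}$$

with $\tau(0)=\tau_0>0$. The process $Z$ is nondecreasing and right-continuous, and we absorb into it the customary time change by $\lambda$. The parameter is $\theta=(\lambda,\mu,\beta,\sigma,\rho)$, with $\lambda,\sigma>0$. In a *BNS model* $Z$ is a subordinator, $W$ is a Brownian motion, and $\tau_0,Z,W$ are independent.

We also need a larger class. Fix $\Delta>0$, put $t_i=i\Delta$, and call $(t_{i-1},t_i]$ day $i$. For $0\le s\le\Delta$ let $Z^{(i)}(s)=Z(t_{i-1}+s)-Z(t_{i-1})$, and define $W^{(i)}$ likewise. Let $(\mathcal F_i)_{i\ge0}$ be a filtration such that $\tau_0$ is $\mathcal F_0$-measurable and $Z^{(i)},W^{(i)}$ are $\mathcal F_i$-measurable. We call (1) an *exchangeable model* if for every $i\geq1$:

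1. given $\mathcal F_{i-1}$, the increments of $Z^{(i)}$ over the $N$ equal subintervals of $[0,\Delta]$ are exchangeable, for every $N$;
2. $W^{(i)}$ is a Brownian motion independent of $\mathcal G_i=\mathcal F_{i-1}\vee\sigma(Z^{(i)})$.

Every BNS model is exchangeable. So is a model in which each day has its own subordinator, chosen as a function of past returns, past volumes and hidden variables.

#### 2.1.2 Sums of Γ-OU processes

A *test model* is a BNS model in which $Z$ is the sum of $d\geq 1$ independent compound Poisson processes. The $j$-th has intensity $\nu_j$ and exponential jumps with parameter $\alpha_j$, where $\nu_j,\alpha_j$ are positive rationals. The volume is then a sum of Γ-OU processes with a common $\lambda$. We shall assume unbiasedness only for this countable family of subordinators.

#### 2.1.3 Random intensity

Let $(\nu_i)_{i\in\mathbb Z}$ be positive, stationary, ergodic, integrable and $\mathcal F_0$-measurable. Given this sequence, let the days be independent, and let $Z$ be compound Poisson on day $i$, with intensity $\nu_i$ and a fixed integrable jump distribution. With $\tau_0=\int_{-\infty}^0e^{\lambda s}dZ(s)$ we obtain a stationary ergodic exchangeable model. Its volume inherits the memory of $(\nu_i)$, which may be arbitrarily long.

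### 2.2 Discrete observations

We observe $\tau_i=\tau(t_i)$ and $X_i=X(t_i)-X(t_{i-1})$. As in [13] put $\gamma=e^{-\lambda\Delta}$, $\epsilon=(1-\gamma)/\lambda$ and

$$Z_i=Z^{(i)}(\Delta),\qquad U_i=\int_{t_{i-1}}^{t_i}e^{-\lambda(t_i-s)}dZ(s),\qquad Y_i=\int_{t_{i-1}}^{t_i}\tau(s)\,ds.$$

Integrating (1) gives

$$\tau_i=\gamma\tau_{i-1}+U_i,\qquad \tau_i+\lambda Y_i=\tau_{i-1}+Z_i,\qquad X_i=\mu\Delta+\beta Y_i+\rho Z_i+\sigma\sqrt{Y_i}\,W_i,\tag{2}$$

where $W_i$ is standard normal and independent of $\mathcal G_i$. Since $\gamma Z_i\le U_i\le Z_i$,

$$\epsilon\tau_{i-1}\le Y_i\le\epsilon\tau_i/\gamma.\tag{3}$$

Put $b=\beta+\lambda\rho$ and $c=b/\sigma^2$. By (2) the adjusted return satisfies

$$D_i:=X_i-\mu\Delta-\rho(\tau_i-\tau_{i-1})=bY_i+\sigma\sqrt{Y_i}\,W_i.\tag{4}$$

For given $\theta$ it is observable, whereas $Y_i$ is not. Our substitute for $Y_i$ is

$$T_i=\Delta\big((1-\omega)\tau_{i-1}+\omega\tau_i\big),\qquad \omega=\frac1{1-\gamma}-\frac1{\lambda\Delta}.\tag{5}$$

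As a function of $a=\lambda\Delta$, the weight $\omega$ has derivative $a^{-2}-(2\sinh(a/2))^{-2}>0$. The Euler approximation in [13] corresponds to $\omega=1$, while the IBM estimates of that paper give $\omega\approx0.56$. Finally put $m=\epsilon/\Delta\in(\gamma,1)$.

**Lemma 1.** *In every exchangeable model*

$$Y_i-T_i=\frac{mZ_i-U_i}{m\lambda},\qquad E[Y_i-T_i\mid\mathcal F_{i-1},Z_i]=0.\tag{6}$$

**Proof:** The first identity follows from (2), (5) and $\Delta\omega=1/(m\lambda)-1/\lambda$. The second is the harness property. Given $\mathcal F_{i-1}$ and $Z_i$, the $N$ increments are exchangeable, nonnegative and add up to $Z_i$, so each has mean $Z_i/N$. By monotonicity $Z^{(i)}(s)$ has conditional mean $sZ_i/\Delta$ for every $s$. Hence $U_i$ has conditional mean $Z_i\Delta^{-1}\int_0^\Delta e^{-\lambda(\Delta-s)}ds=mZ_i$. □

**Remark 1.** In the exchangeable class the volumes alone do not identify $\lambda$. Take any $\tilde\lambda>\lambda$, with corresponding $\tilde\gamma$ and $\tilde m$. The driving process that is linear on day $i$ with increment $(\tau_i-\tilde\gamma\tau_{i-1})/\tilde m$ reproduces the same sequence $(\tau_i)$.

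## 3 The universal estimating functions

### 3.1 The functions and their explicit form

Fix $\theta$ and the previous volume $\tau_0=\iota>0$. Any function of $(\tau_1,X_1)$ can be written as $g(\tau_1,D_1)$, with $g$ defined on $[\gamma\iota,\infty)\times\mathbb R$. Put

$$I=(\gamma\iota,\infty),\qquad T(v)=\Delta\big((1-\omega)\iota+\omega v\big).$$

A Borel function $f$ is *moderate* if for every compact $J\subset I$ there is a $C$ such that $|f(v,x)|\le Ce^{C|x|}$ on $J\times\mathbb R$. We call $g$ *admissible* if it is moderate and $g(\tau_1,D_1)$ is integrable in every test model started at $\iota$. All Borel functions of polynomial growth are admissible. An admissible $g$ is *universal* if $E[g(\tau_1,D_1)]=0$ in every test model started at $\iota$.

**Theorem 1.** *An admissible function $g$ is universal if and only if the following two conditions hold.*

*(a) The function $g(\gamma\iota,\cdot)$ has mean zero under $N(b\epsilon\iota,\sigma^2\epsilon\iota)$.*

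*(b) For almost all $(v,x)\in I\times\mathbb R$,*

$$g(v,x)=e^{-cx}o(v,x)+\big(x-bT(v)\big)K(v,x)-\sigma^2T(v)\,\partial_xK(v,x),\tag{7}$$

*where $o$, $K$ and $\partial_xK$ are moderate, $o$ is odd in $x$, and $K$ is a smooth solution on $I\times\mathbb R$ of*

$$\lambda\,\partial_vK=\tfrac12\sigma^2\,\partial_x^2K+b\,\partial_xK.\tag{8}$$

*One can choose $K$ so that $e^{cx}K$ is odd in $x$. It is then unique, and entire in $x$. If a universal $g$ is continuous on $I\times\mathbb R$, then $E[g(\tau_1,D_1)\mid\mathcal F_0,Z_1]=0$ in every exchangeable model started at $\iota$.*

Condition (a) concerns only days on which $Z$ does not move. The operator acting on $K$ in (7) is Stein's operator [18] for $N(bT,\sigma^2T)$. Such operators are familiar sources of moment conditions for Gaussian data [4]. Here $D_1$ is in general not Gaussian given the volumes, and (8) is the exact condition under which the error averages out.

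The proof uses the following converse to the harness property. Let $R_1,R_2,\dots$ be independent with density $1/(\lambda\Delta r)$ on $[\gamma,1]$. Thus $R_j$ is the factor by which a jump at a uniformly distributed time has decayed at the end of the day, and $E[R_j]=m$.

**Lemma 2.** *Let $f$ be a bounded Borel function on $[\gamma,1]$. Suppose that $E[f(p_1R_1+\dots+p_dR_d)]=0$ for every $d\ge2$ and almost every probability vector $(p_1,\dots,p_d)$. Then $f(r)=C(r-m)$ almost everywhere, for some constant $C$.*

**Proof:** See Appendix A. □

**Proof of Theorem 1:** On functions of at most exponential growth define the semigroup

$$P_yf(x)=e^{-c^2\sigma^2y/2}\,E\big[f(x+\sigma\sqrt y\,W_1)\big].$$

Let $\bar g_v$ be the even part of $x\mapsto e^{cx}g(v,x)$. The density of $N(by,\sigma^2y)$ with respect to $N(0,\sigma^2y)$ is $e^{cx-c^2\sigma^2y/2}$. Hence (4) gives

$$E[g(\tau_1,D_1)\mid\mathcal G_1]=P_{Y_1}\bar g_{\tau_1}(0)\qquad\text{on }\{Z_1>0\}.\tag{9}$$

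With $L=e^{cx}K$, equations (7) and (8) become

$$e^{cx}g=o+xL-\sigma^2T\,\partial_xL,\qquad \lambda\,\partial_vL=\tfrac12\sigma^2(\partial_x^2L-c^2L).\tag{10}$$

If $L$ is locally absolutely continuous in $x$, and $L$ and $\partial_xL$ grow at most exponentially, Gaussian integration by parts gives

$$P_y[xL-\sigma^2T\,\partial_xL](0)=\sigma^2(y-T)\,P_y[\partial_xL](0).\tag{11}$$

*Step 1: sufficiency.* Suppose first that (a) holds and that (7) holds everywhere. The function $k=\partial_xL$ is a moderate solution of the differential equation in (10). By Tychonoff's uniqueness theorem, a solution of the heat equation that is bounded by $Ce^{Cx^2}$ on a strip is determined by its initial values. Thus $P_y[k(v,\cdot)]=k(v+\lambda y,\cdot)$. Now (9), (11) and (2) give

$$E[g(\tau_1,D_1)\mid\mathcal G_1]=\sigma^2(Y_1-T_1)\,k(\iota+Z_1,0)\qquad\text{on }\{Z_1>0\}.$$

On $\{Z_1=0\}$ the left side vanishes by (a). Lemma 1 yields $E[g(\tau_1,D_1)\mid\mathcal F_0,Z_1]=0$ in every exchangeable model.

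In a test model the law of $(\tau_1,D_1)$ is absolutely continuous on $I\times\mathbb R$. So for universality it is enough that (7) holds almost everywhere.

*Step 2: conditioning on the jump sizes.* From now on let $g$ be universal. For $0<\gamma z\le u\le z$ put

$$h(u,z)=P_y\bar g_v(0),\qquad\text{where }v=\gamma\iota+u,\quad y=\epsilon\iota+(z-u)/\lambda.$$

Then the right side of (9) is $h(U_1,Z_1)$. The function $h$ is Borel, and it is bounded when $z$ stays in a compact subset of $(0,\infty)$.

Consider a test model with $d$ components, and fix $\alpha_1,\dots,\alpha_d$. Let $a_{n_1,\dots,n_d}$ be the mean of $g(\tau_1,D_1)$ given that component $j$ has $n_j$ jumps on day 1. It does not depend on the intensities, and

$$\sum_{n_1,\dots,n_d\ge0}a_{n_1,\dots,n_d}\prod_{j=1}^d\frac{(\Delta\nu_j)^{n_j}}{n_j!}=0$$

for all positive rational $\nu_j$, with absolute convergence. So all coefficients vanish. The equation $a_{0,\dots,0}=0$ is (a). The equation $a_{1,\dots,1}=0$ says that the Laplace transform of

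$$H_d(x_1,\dots,x_d)=E\Big[h\Big(\sum_jx_jR_j,\ \sum_jx_j\Big)\Big]$$

vanishes at $(\alpha_1,\dots,\alpha_d)$. This transform converges absolutely and vanishes at all positive rational points. Hence $H_d=0$ almost everywhere on $(0,\infty)^d$.

Write $x_j=zp_j$ with $\sum p_j=1$. For almost every $z$, Lemma 2 applies to $r\mapsto h(zr,z)$. It shows that this function equals $C(z)(r-m)$ almost everywhere, with

$$C(z)=\int_\gamma^1h(zr,z)(r-m)\,dr\Big/\int_\gamma^1(r-m)^2dr.$$

The function $C$ is Borel and locally bounded on $(0,\infty)$. Now $u-mz=m\lambda(T(v)-y)$ and $\iota+z=v+\lambda y$. By Fubini's theorem there are a locally bounded function $\psi$ on $(\iota,\infty)$ and a set $I_0\subset I$ of full measure such that, for $v\in I_0$,

$$P_y\bar g_v(0)=\sigma^2\big(y-T(v)\big)\,\psi(v+\lambda y)\qquad\text{for almost all }y\in(\epsilon\iota,\epsilon v/\gamma).\tag{12}$$

The left side is continuous in $y$, and $T(v)$ lies in this interval because $\gamma<m<1$. Therefore

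$$P_{T(v)}\bar g_v(0)=0,\qquad v\in I_0.\tag{13}$$

*Step 3: Stein's equation.* For $v\in I_0$ put $s^2=\sigma^2T(v)$ and

$$L_v(x)=s^{-2}e^{x^2/(2s^2)}\int_x^\infty\bar g_v(w)e^{-w^2/(2s^2)}dw,\qquad k_v(x)=s^{-2}\big(xL_v(x)-\bar g_v(x)\big).$$

Then $L_v'=k_v$ almost everywhere and $\bar g_v=xL_v-s^2k_v$. By (13), $L_v$ is odd, and so $k_v$ is even. If $|\bar g_v(x)|\le Ce^{C|x|}$, the substitution $w=x+t$ gives, for $x\geq0$,

$$|L_v(x)|\le Cs^{-2}e^{Cx}\int_0^\infty e^{Ct-t^2/(2s^2)}dt.$$

So $L_v$ and $k_v$ grow at most exponentially, locally uniformly in $v$. Comparing (11) with (12) we find

$$P_yk_v(0)=\psi(v+\lambda y)\qquad\text{for almost all }y\in(\epsilon\iota,\epsilon v/\gamma).\tag{14}$$

*Step 4: the heat equation.* In (14) the argument of $\psi$ runs through $(\iota+u,\iota+u/\gamma)$, where $u=v-\gamma\iota$. Take $v<v'$ in $I_0$ with $v'-\gamma\iota<u/\gamma$. Their two intervals overlap, so the even function

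$$f=k_{v'}-P_{(v'-v)/\lambda}k_v$$

satisfies $P_yf(0)=0$ on an interval of values of $y$. Up to a positive factor, $P_yf(0)$ is the Laplace transform of $f(\sqrt w)/\sqrt w$ at $1/(2\sigma^2y)$. Hence $f=0$ almost everywhere. By the semigroup property, $k_{v'}=P_{(v'-v)/\lambda}k_v$ almost everywhere for all $v<v'$ in $I_0$.

For any $v'\in I$ we may therefore define $k(v',x)=P_{(v'-v)/\lambda}k_v(x)$, independently of the choice of $v\in I_0$ below $v'$. This is a smooth moderate solution of the differential equation in (10). It is even and entire in $x$, and $k(v,\cdot)=k_v$ almost everywhere for $v\in I_0$.

Since $\partial_xk(v,0)=0$, the odd function $L(v,x)=\int_0^xk(v,w)\,dw$ solves the same equation. It equals $L_v(x)$ for $v\in I_0$. So (b) holds with $K=e^{-cx}L$ and with $o$ the odd part of $e^{cx}g$.

Uniqueness holds because any odd $L$ in (10) satisfies $xL-s^2\partial_xL=\bar g_v$, and the homogeneous equation has no nonzero odd solution. If $g$ is continuous, then with our choice of $o$ and $K$ both sides of (7) are continuous. They agree everywhere, and Step 1 gives the last assertion. □

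### 3.2 Examples and dependence on the past

The solutions $K=1$ and $K=bv+\lambda x$ of (8) give the polynomials

$$D_i-bT_i\qquad\text{and}\qquad(D_i-bT_i)(b\tau_i+\lambda D_i)-\lambda\sigma^2T_i.$$

For heavy tails we shall use the real and imaginary parts of the exponential solutions

$$K(v,x)=\exp\big(\mathrm i\xi x-\kappa\sigma^2v/\lambda\big),\qquad\kappa=\xi^2/2-\mathrm ic\xi,\quad\xi>0,\tag{15}$$

which damp large volumes. By (13), a universal function that does not involve the return vanishes almost everywhere.

**Remark 2.** Dependence on earlier observations gives nothing new. Let $\mathcal H=(\tau_0,X_1,\tau_1,\dots,X_{i-1},\tau_{i-1})$. Suppose that $g(\mathcal H,\tau_i,D_i)$ is moderate in its last two arguments, and is integrable with conditional mean zero given $\mathcal H$ in every stationary test model.

The laws of $\mathcal H$ in these models are equivalent. Indeed $\tau_0$ has a positive density on $(0,\infty)$, and compound Poisson processes with equivalent Lévy measures have equivalent laws on bounded intervals. There are countably many test models, so a single null set serves for all of them. Outside it, $g(\mathcal H,\cdot,\cdot)$ is universal with $\iota=\tau_{i-1}$.

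## 4 The estimation procedure

### 4.1 The estimating equations and their solution

Let the data come from an exchangeable model with parameter $\theta_0$. We assume that $\theta_0$ is an interior point of a compact convex set $\Theta\subset\{\lambda>0,\sigma>0\}$.

**Assumption 1.** *The sequence $(\tau_{i-1},U_i,Z_i,W_i)_{i\ge1}$ is stationary and ergodic, $E[\tau_0]<\infty$, and the random variables $1,Y_1,Z_1$ are linearly independent.*

By (2), linear independence is necessary for $(\mu,\beta,\rho)$ to be identifiable. Assumption 1 holds in every stationary BNS model whose BDLP is integrable and not deterministic. There $Y_1=\epsilon\tau_0+(Z_1-U_1)/\lambda$, where $\tau_0$ is nondegenerate and independent of $(U_1,Z_1)$. It also holds in the model of Section 2.1.3, as one sees by restricting a linear relation to the event $\{Z_1=0\}$.

Let $Q=[1,2]^3$. Any other compact box in $(0,\infty)^3$ with nonempty interior would do, and it should be matched to the units of the data. For $q=(\xi,r_0,r_1)\in Q$ define

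$$\begin{aligned}g_i^1(\theta,q)&=e^{-r_0\tau_{i-1}-r_1\tau_i}\,\frac{\sin(\xi D_i)}{1+e^{2cD_i}},\\ g_i^2(\theta,q)&=e^{-r_0\tau_{i-1}}\big(D_i-(b+\mathrm i\sigma^2\xi)T_i\big)\exp\big(\mathrm i\xi D_i-\kappa\sigma^2\tau_i/\lambda\big).\end{aligned}\tag{16}$$

Here $D_i,T_i,b,c,\kappa$ are computed from $\theta$ and the observations. The first function is a tilted odd function, because $(1+e^{2cx})^{-1}=e^{-cx}/(2\cosh cx)$. The second comes from (15).

We regard $g_i(\theta)=(g_i^1,g_i^2)$ as an element of the real Hilbert space $L^2(Q;\mathbb R\times\mathbb C)$, and put

$$G_n(\theta)=\sum_{i=1}^ng_i(\theta),\qquad M(\theta)=E[g_1(\theta)].$$

The estimator $\hat\theta_n$ is a measurable minimizer of $\|G_n(\theta)\|$ over $\Theta$. This way of using a continuum of moment conditions is standard, see [7].

On $\Theta\times Q$, the functions (16) and their derivatives in $\theta$ up to order two are bounded by

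$$B_i=C(1+|X_i|+\tau_{i-1}+\tau_i)^3e^{-\delta(\tau_{i-1}+\tau_i)}\tag{17}$$

for some $C,\delta>0$. By (3) and (4), $|X_i|\le C(1+\tau_{i-1}+\tau_i)(1+|W_i|)$. So $B_i$ has moments of all orders, and we may differentiate under the expectation. By Theorem 1, applied conditionally on $\mathcal F_{i-1}$, the $g_i(\theta_0)$ are martingale differences.

**Proposition 1.** *Under Assumption 1, $\theta_0$ is the only solution of $M(\theta)=0$ in $\Theta$.*

**Proof:** Unmarked quantities refer to $\theta_0$, and a tilde refers to a solution $\tilde\theta$. Put $V=\sigma^2Y_1$ and $\ell=\mu\Delta+\rho(\tau_1-\tau_0)$, so that $X_1=\ell+cV+\sqrt VW_1$. By (2) and Assumption 1,

$$1,\quad V,\quad\tau_1-\tau_0\quad\text{are linearly independent.}\tag{18}$$

Let $E^*$ denote expectation given $(\tau_0,\tau_1)$. By (3), $V$ is conditionally confined to a compact subset of $(0,\infty)$.

Consider the first component of $M$. By uniqueness of Laplace transforms, almost surely

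$$E^*\big[\sin(\xi\tilde D_1)/(1+e^{2\tilde c\tilde D_1})\big]=0\qquad\text{for all rational }\xi\in[1,2].$$

The left side is entire in $\xi$, so it vanishes identically. Thus the conditional density of $\tilde D_1=X_1-\tilde\ell$, multiplied by $e^{-\tilde cx}$, is even. With $\Lambda(s)=\log E^*[e^{sX_1}]$, it follows that $\Lambda(s)-s\tilde\ell$ is symmetric about $-\tilde c$. In particular

$$\Lambda'(-\tilde c)=\tilde\ell,\qquad\Lambda''(c-2\tilde c)=\Lambda''(-c).\tag{19}$$

Let $E_s$ and $\operatorname{Var}_s$ refer to the conditional law of $V$ tilted by $e^{(s+c)^2V/2}$. From $\Lambda(s)=s\ell+\log E^*[e^{((s+c)^2-c^2)V/2}]$ we get

$$\Lambda'(s)=\ell+(s+c)E_s[V],\qquad\Lambda''(s)=E_s[V]+(s+c)^2\operatorname{Var}_s[V],$$

where the tilt is understood to include the fixed factor $e^{-c^2V/2}$. The mean $E_s[V]$ is nondecreasing in $|s+c|$. So the second equation in (19) forces $\tilde c=c$, or else $V$ is conditionally constant. In both cases the first equation gives $\tilde\ell=\ell+(c-\tilde c)V$ almost surely. By (18), $(\tilde\mu,\tilde\rho,\tilde c)=(\mu,\rho,c)$.

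Now $\tilde D_1=D_1$ and $\tilde\kappa=\kappa$. Conditioning on $\mathcal G_1$ shows that the second component of $M(\tilde\theta)$ is $c+\mathrm i\xi$ times

$$\Phi(\kappa,r_0)=E\Big[e^{-r_0\tau_0}\big(V-\tilde\sigma^2\tilde T_1\big)e^{-\kappa(V+\tilde\sigma^2\tau_1/\tilde\lambda)}\Big].\tag{20}$$

This is analytic in each argument on the right half-plane, so it vanishes identically. The variables $V$ and $\tilde T_1$ are integrable by (3) and (5). Letting $\kappa\downarrow0$ and using Lemma 1, we obtain

$$E\big[e^{-r\tau_0}\big(a_0\tau_0+a_1(\tau_1-\tau_0)\big)\big]=0\qquad\text{for all }r\ge0,\tag{21}$$

with $a_0=\sigma^2-\tilde\sigma^2$ and $a_1=\sigma^2\omega-\tilde\sigma^2\tilde\omega$.

Equation (21) implies $a_0=a_1=0$. Indeed $r=0$ gives $a_0=0$ by stationarity. Moreover $P(\tau_1\ne\tau_0)>0$ by (18), so strict convexity gives

$$E[e^{-\tau_0}(\tau_1-\tau_0)]>E[e^{-\tau_0}-e^{-\tau_1}]=0,$$

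and $r=1$ gives $a_1=0$. Thus $\tilde\sigma=\sigma$ and $\tilde\omega=\omega$. Hence $\tilde\lambda=\lambda$, and finally $\tilde\beta=\beta$. □

**Proposition 2.** *Under Assumption 1, the matrix $A_{jk}=\langle\partial_jM(\theta_0),\partial_kM(\theta_0)\rangle$ is invertible.*

**Proof:** We use the coordinates $(\mu,\rho,c,\lambda,\sigma)$ and the notation of the last proof. Let a dot denote the derivative at $\theta_0$ in a direction for which $\dot M=0$. We must show that this direction is zero.

Let $\varphi_V$ be the $N(0,V)$ density. Given $(\tau_0,\tau_1)$, the density of $D_1$ is $e^{cx}\pi(x)$, where $\pi(x)=E^*[e^{-c^2V/2}\varphi_V(x)]$ is even. For any $\tilde\theta$,

$$E^*\Big[\frac{\sin(\xi\tilde D_1)}{1+e^{2\tilde c\tilde D_1}}\Big]=\int\sin(\xi x)\,\frac{e^{(c-\tilde c)x+c(\tilde\ell-\ell)}\,\pi(x+\tilde\ell-\ell)}{2\cosh\tilde cx}\,dx.$$

The odd part of the derivative of the last fraction at $\theta_0$ is $(\dot\ell\,\pi'(x)-\dot c\,x\pi(x))/(2\cosh cx)$. It vanishes by uniqueness of Laplace and sine transforms, as before. Since $\varphi_V'(x)=-x\varphi_V(x)/V$, this means that

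$$E^*\big[(\dot\ell+\dot cV)\,V^{-3/2}e^{-c^2V/2}e^{-x^2/(2V)}\big]=0\qquad\text{for all }x\ne0.$$

This is a Laplace transform in $x^2$, so $\dot\ell+\dot cV=0$ almost surely. By (18), $\dot\mu=\dot\rho=\dot c=0$.

We can now differentiate (20) with respect to $(\tilde\lambda,\tilde\sigma)$. By analyticity, for all $\kappa,r>0$,

$$E\Big[e^{-r\tau_0}\Big((\sigma^2T_1)^{\displaystyle\cdot}+\kappa\tau_1(\sigma^2/\lambda)^{\displaystyle\cdot}\,(V-\sigma^2T_1)\Big)e^{-\kappa(V+\sigma^2\tau_1/\lambda)}\Big]=0.$$

The factor $\kappa\tau_1e^{-\kappa\sigma^2\tau_1/\lambda}$ is bounded and tends to zero as $\kappa\downarrow0$. Dominated convergence gives (21) with $a_0=(\sigma^2)^{\displaystyle\cdot}$ and $a_1=(\sigma^2\omega)^{\displaystyle\cdot}$. So both vanish. Since $d\omega/d\lambda>0$, we get $\dot\sigma=\dot\lambda=0$. □

### 4.2 Consistency and asymptotic normality

Let $\Xi_i\in\mathbb R^5$ have the components $\langle\partial_jM(\theta_0),g_i(\theta_0)\rangle$, and put $\Upsilon=E[\Xi_1\Xi_1^\top]$.

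**Theorem 2.** *In every exchangeable model that satisfies Assumption 1, $\hat\theta_n\to\theta_0$ almost surely and*

$$\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{\ \mathcal D\ }N\big(0,A^{-1}\Upsilon A^{-1}\big).$$

**Proof:** By (17), $g_i$ and its first derivatives are Lipschitz in $\theta$, with a constant proportional to $B_i$. Apply the ergodic theorem to $B_i$, and to these functions at the points of a countable dense subset of $\Theta$. It follows that, almost surely, $G_n/n\to M$ and $\partial_jG_n/n\to\partial_jM$ uniformly on $\Theta$. Consistency now follows from Proposition 1 and compactness.

For large $n$ the point $\hat\theta_n$ is interior, so $\langle\partial_jG_n(\hat\theta_n),G_n(\hat\theta_n)\rangle=0$ for all $j$. Insert

$$G_n(\hat\theta_n)=G_n(\theta_0)+\sum_k(\hat\theta_n-\theta_0)_k\int_0^1\partial_kG_n\big(\theta_0+t(\hat\theta_n-\theta_0)\big)\,dt.$$

The martingale property gives $E\|G_n(\theta_0)\|^2=nE\|g_1(\theta_0)\|^2$. Therefore

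$$(A+o_P(1))\sqrt n\,(\hat\theta_n-\theta_0)=-\frac1{\sqrt n}\sum_{i=1}^n\Xi_i+o_P(1).$$

The $\Xi_i$ are stationary, ergodic, square integrable martingale differences. By the Billingsley-Ibragimov central limit theorem their normalized sum converges in law to $N(0,\Upsilon)$. Proposition 2 completes the proof. □

**Remark 3.** No autocovariances enter $\Upsilon$, whatever the memory of the volume. By (17) and the ergodic theorem, the sample versions of $A$ and $\Upsilon$ at $\hat\theta_n$ are consistent.

**Remark 4.** In particular BNS models $\lambda$ can be estimated faster [5, 14]. In the exchangeable class the rate $\sqrt n$ cannot be improved for any of the five parameters.

To see this, let $(\tau_i)$ be a stationary autoregression with coefficient in $(\gamma,1)$ and innovations uniform on $[1,2]$. For each $\theta$ near $\theta_0$, generate it by a piecewise linear driving process as in Remark 1. Then $Y_i=T_i$ and Assumption 1 holds. Given the volumes, the returns are independent and Gaussian. Their means and variances are uniformly Lipschitz in $\theta$, and the variances are bounded below. So the Kullback-Leibler divergence for $n$ observations is $O(n|\theta-\theta_0|^2)$, and Le Cam's two-point bound applies.

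### 4.3 Comparison with the moment estimator

The estimator $\gamma_n$ of [13] is the empirical lag-one regression coefficient of the volume. With a dependent random intensity its limit is in general not $\gamma$. We now show that with heavy tails the moment estimator can fail even in a BNS model.

Let $\upsilon_n$ be the empirical variance of $\tau_0,\dots,\tau_{n-1}$. Let $C_n^+$ and $C_n^-$ be the empirical covariances of $X_i$ with $\tau_i$ and with $\tau_{i-1}$. The leverage estimator of [13, Proposition 2] can be written as

$$\rho_n=\frac{C_n^+-C_n^-\big(1+(1-\gamma_n)(\eta_n/\upsilon_n-1)\big)}{2(1-\gamma_n)\eta_n},\qquad\eta_n=\upsilon_n+\frac{\tau_n^2-\tau_0^2}{n(1-\gamma_n^2)}.$$

**Proposition 3.** *Consider a stationary BNS model with $b\ne0$, in which $Z$ is compound Poisson with jumps $J$ satisfying $P(J>x)=x^{-\alpha}$ for $x\ge1$, where $1<\alpha<2$. Then Theorem 2 applies, whereas*

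$$\rho_n\xrightarrow{\ \mathcal D\ }\rho+\frac b\lambda\left(\frac{1+\gamma}2\cdot\frac{\sum_j\Gamma_j^{-2/\alpha}R_j}{\sum_j\Gamma_j^{-2/\alpha}R_j^2}-1\right).$$

*Here the $\Gamma_j$ are the points of a unit Poisson process on $(0,\infty)$, independent of the $R_j$. The limit has no atoms.*

**Proof:** The argument follows the usual pattern for heavy-tailed sample covariances [8, 15]. Put $S_n=\sum_{i\le n}U_i^2$, so that $S_n/n\to\infty$ almost surely. Write $\approx$ for equality up to $o_P(S_n)$.

Partial sums of integrable stationary sequences are $\approx0$. This covers $\sum\tau_{i-1}Z_i$, $\sum\tau_{i-1}U_i$ and $\sum Y_iW_i^2$. The centering terms of the covariances and the tight sequence $\tau_n^2-\tau_0^2$ are negligible too. Hence (2) gives $\gamma_n\to\gamma$ in probability, and

$$n\eta_n\approx n\upsilon_n\approx\sum\tau_i^2\approx\frac{S_n}{1-\gamma^2},\qquad\sum(\tau_i-\tau_{i-1})^2\approx\frac{2S_n}{1+\gamma}.$$

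By the Cauchy-Schwarz inequality, the Gaussian part of $X_i$ contributes $o_P(S_n)$ to $nC_n^\pm$, and $nC_n^\pm=O_P(S_n)$. Since $\lambda(\beta Y_i+\rho Z_i)=bZ_i-\beta(\tau_i-\tau_{i-1})$, we obtain

$$\rho_n=\frac b\lambda\cdot\frac{1+\gamma}2\cdot\frac{\sum Z_iU_i}{S_n}-\frac\beta\lambda+o_P(1).$$

The products of distinct jumps within one day have an integrable sum. So $\sum Z_iU_i\approx\sum_jJ_j^2R_j$ and $S_n\approx\sum_jJ_j^2R_j^2$, where $j$ runs over the jumps up to time $t_n$. Given their number $N$, the ordered jumps are distributed as $((\Gamma_{N+1}/\Gamma_j)^{1/\alpha})_{j\le N}$. The common factor cancels in the ratio, and $\sum\Gamma_j^{-2/\alpha}<\infty$ almost surely. This proves the convergence.

Given all other variables, each value of the limit is attained for at most two values of $R_1$. So there are no atoms. □

## 5 Residual analysis

The model is checked in [13] by testing whether approximate residuals are independent and standard normal. One might hope that a better formula would make this exact for every BDLP. It cannot, even when $\theta$ is known.

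**Theorem 3.** *Fix $\theta$, and let $\varepsilon_i$ be a real Borel function of $\tau_0,X_1,\tau_1,\dots,X_i,\tau_i$. Suppose that in every stationary test model $\varepsilon_i$ is independent of the observations up to day $i-1$ and has the same distribution $F$. Then either $F$ is a point mass, or $\beta+\lambda\rho=0$ and $F$ gives mass $1/2$ to each of two points.*

**Proof:** Let $B$ be a Borel set. By Remark 2 there is a value of the past for which $g=1_B(\varepsilon_i)-F(B)$ is universal. By Theorem 1 and (13) there is a $v$ such that $\bar g_v$ agrees almost everywhere with an even entire function and $P_{T(v)}\bar g_v(0)=0$.

At each $x$, the number $\bar g_v(x)+F(B)\cosh cx$ is one of

$$0,\qquad\tfrac12e^{cx},\qquad\tfrac12e^{-cx},\qquad\cosh cx.$$

One of these alternatives holds on a set of positive measure, and hence almost everywhere by analyticity. The two middle functions are even only if $c=0$. So $\bar g_v(x)=(p-F(B))\cosh cx$ almost everywhere, where either $p\in\{0,1\}$, or $c=0$ and $p=1/2$. Now $P_{T(v)}\bar g_v(0)=0$ gives $F(B)=p$. As $B$ was arbitrary, the claim follows. □

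**Remark 5.** The exceptional case occurs: if $\beta+\lambda\rho=0$, the signs of the $D_i$ are independent fair coin tosses by (4). In all other cases exact conditional moments are available through (7), but an exact conditional distribution is not.

## 6 Conclusion and further developments

We have described all martingale estimating functions of moderate growth that are valid for every BDLP. They consist of tilted odd functions and one family indexed by the solutions of a heat equation. They identify all five structural parameters in a class of models where the volumes alone do not identify the mean reversion rate. They give the rate $\sqrt n$ under long memory and infinite variance.

Unlike the estimator of [13], ours requires a numerical minimization. We do not claim that it is efficient, and we have not studied it in finite samples. Theorem 1 reduces the search for an optimal universal estimating function to the choice of $o$ and $K$.

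The first moment was used only to identify $\lambda$ and $\sigma$, and we do not know whether it can be dropped. Exchangeability within the day excludes intraday seasonality, which would need a separate study.

## Appendix A. Weighted averages of the decay factors

We prove Lemma 2. Put $a=\lambda\Delta$, $\chi_j=R_j-m$, $l_-=m-\gamma$ and $l_+=1-m$. Let $F(x)=f(m+x)$ on $[-l_-,l_+]$ and $F=0$ elsewhere. We must show that $F$ is almost everywhere a multiple of $x$ on this interval.

### A.1 Reduction to two weights

For $p>0$ and real $s$ put

$$\Psi(s,p)=E[F(s+p\chi_1)]=\frac1a\int_{s-pl_-}^{s+pl_+}\frac{F(x)}{x-s+pm}\,dx.\tag{22}$$

This function is bounded and continuous. So the hypothesis

$$E\Big[\Psi\Big(\sum_{j=2}^dp_j\chi_j,\ p_1\Big)\Big]=0$$

extends to all probability vectors with $p_1>0$. Take $p_1=p$, $p_2=q$ and the other weights equal, and let $d\to\infty$. The law of large numbers gives

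$$E[F(p\chi_1+q\chi_2)]=E[\Psi(q\chi_2,p)]=0\qquad(p>0,\ q\ge0,\ p+q\le1).\tag{23}$$

Let $\phi_\delta$ be a smooth probability density supported in $(1-\delta,1)$. The function $F_\delta(x)=\int F(wx)\phi_\delta(w)\,dw$ is bounded, is smooth away from zero, and satisfies (23). It tends to $F$ in $L^1$ as $\delta\to0$. The multiples of $x$ form a closed subspace of $L^1[-l_-,l_+]$. We may therefore assume that $F$ is smooth away from zero. Then (22) shows that $\Psi$ is smooth near each point $(0,p)$ with $0<p<1$.

### A.2 The third moment

Let $\phi$ be the density of $\chi_1$. It is strictly decreasing on $[-l_-,l_+]$, so $\phi(x)-\phi(-x)$ is negative on $(0,l_-)$ and nonnegative on $(l_-,\infty)$. Since $E[\chi_1]=0$,

$$E[\chi_1^3]=\int_0^\infty x\,(x^2-l_-^2)\big(\phi(x)-\phi(-x)\big)\,dx>0.$$

The second and fourth moments are positive as well. Differentiating (23) $j$ times at $q=0$ thus gives

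$$\partial_s^j\Psi(0,p)=0\qquad\text{for }j=0,2,3,4\text{ and }0<p<1.\tag{24}$$

### A.3 Solution of the equations

The operator $\partial_p+m\partial_s$ annihilates the kernel in (22). Only the endpoints contribute, and

$$ap\,(\partial_p+m\partial_s)\Psi(s,p)=F(s+pl_+)-F(s-pl_-).$$

Differentiate this two and three times in $s$ at $s=0$. By (24),

$$F''(pl_+)=F''(-pl_-),\qquad F'''(pl_+)=F'''(-pl_-)\qquad(0<p<1).$$

Differentiating the first identity in $p$ gives $l_+F'''(pl_+)=-l_-F'''(-pl_-)$. Together with the second, this shows that $F'''=0$ on $(-l_-,0)$ and on $(0,l_+)$. So $F''$ is constant on each of these intervals, and by the first identity the two constants agree. Write

$$F(x)=A_\pm+B_\pm x+Cx^2\qquad\text{for }0<\pm x<l_\pm.$$

The equation $\Psi(0,p)=0$ becomes

$$A_+P(\chi_1>0)+A_-P(\chi_1<0)+p\,(B_+-B_-)E[\chi_1^+]+p^2C\,E[\chi_1^2]=0.$$

Hence $C=0$, $B_+=B_-$ and $A_+P(\chi_1>0)+A_-P(\chi_1<0)=0$. For small $s$ we then have

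$$\Psi(s,p)=A_-+B_+s-\frac{A_+-A_-}a\log\Big(m-\frac sp\Big).$$

By (24) with $j=2$ we get $A_+=A_-$, so both are zero. Thus $F(x)=B_+x$. □
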